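\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb R}}
\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\Cm{{\mathsf C}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\wH}{\widehat H}

\begin{document}

\begin{center}
{\LARGE Optimal estimation of the Shannon entropy rate\\[4pt] of a linear process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We estimate the Shannon entropy rate of a linear process whose filter and innovation density are both unknown. The estimator minimizes a penalized kernel estimate of entropy over the residuals of ARMA recursions. It is strongly consistent for every one-sided linear process whose innovations have finite variance and finite entropy. If the innovations have finite Fisher information and a moment of order above two, it is asymptotically normal at rate $\sqrt n$, with the variance attainable when the innovations are observed. This holds for a nonparametric class of filters that allows long memory, zeros on the unit circle and non-minimum phase. For filters of Sobolev smoothness $s$, we show that the minimax rate is $n^{-1/2}+n^{-2s/(2s+1)}$, up to logarithmic factors in the second term, and that the estimator attains it without knowing $s$.

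\vskip.2cm \noindent {\bf Keywords}: linear process, entropy rate, kernel entropy estimation, long memory, minimax rate
\end{abstract}

\section{Introduction}

Let $\{X_t\}$ be a stationary sequence with marginal density $f$. Shannon \cite{Shannon} attached two numbers to such a source: the entropy $S(f)=-\int f\log f$ of one observation, and the entropy rate
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac1n S(X_1,\dots,X_n).
\end{equation}
They agree for independent data. For a time series it is the rate that measures the new information in each observation, and so sets the limits of compression and prediction.

Estimation of $S(f)$ from independent data is well understood; see Beirlant et al.\ \cite{Beirlant} and Berrett, Samworth and Yuan \cite{BSY}. For short memory linear processes, Sang, Sang and Xu \cite{SSX} and Xiong and Xu \cite{XX} proved central limit theorems for the quadratic entropy of $f$. Fortune and Sang \cite{FS} proved consistency of the kernel integral estimator of $S(f)$ for such processes, and asked what happens under long memory. Young and Dunson \cite{YD} studied nearest neighbor estimators for mixing sequences.

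Less is known about the rate (\ref{rate}). For a Gaussian process it is a function of the linear prediction variance, whose estimation goes back to Davis and Jones \cite{DJ}; Feutrill and Roughan \cite{FR} discuss the Gaussian long memory case. Universal codes give consistent estimates for broad classes of ergodic sources, without a rate of convergence (Ryabko \cite{Ryabko}). For a non-Gaussian linear process, the residuals of linear prediction need not be independent, and one must also deal with the phase of the filter. Wiggins \cite{Wiggins} and Donoho \cite{Donoho} introduced minimum entropy deconvolution for this purpose. Root-$n$ theory exists for non-minimum phase models of finite order (Gassiat \cite{Gassiat}; Lii and Rosenblatt \cite{LR}), and for the marginal density of invertible, weakly dependent linear processes (Schick and Wefelmeyer \cite{SW}). We know of no earlier limit distribution or minimax rate for (\ref{rate}) when the filter and the innovation density are both nonparametric.

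This paper obtains both for the linear process
\begin{equation}\label{lp}
X_t=\sum_{i\in\Z}a_i\varepsilon_{t-i},
\end{equation}
where the $a_i$ are real and the $\varepsilon_i$ are independent with mean zero and common density $f_\varepsilon$. The one-sided process is the case $a_i=0$ for $i<0$. Write $A(z)=\sum_i a_iz^i$ for $z=e^{i\omega}$, and $\av F=\frac1{2\pi}\int_{-\pi}^{\pi}F\,d\omega$ for the mean of a function on the circle. Shannon's formula for the rate is
\begin{equation}\label{H}
H=S(f_\varepsilon)+\av{\log|A|}.
\end{equation}
Our tool is the integral estimator of \cite{FS}, applied to filtered data. For $y\in\R^n$ put
\begin{equation}\label{kernel}
f_y(x)=\frac1n\sum_{t=1}^nK(x-y_t),\qquad K(x)=(1-|x|)^+,
\end{equation}
and let $\nu(y)$ be the Lebesgue measure of $\{f_y>0\}$. No bandwidth appears, because the gain of the filter will play that role.

We write $S(Z)$ for the entropy of the density of $Z$, $\|Z\|_r=(\E|Z|^r)^{1/r}$, and $I(f)=\int f'^2/f$ for the Fisher information. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive constants that depend at most on the parameters $q,s,M$ below. Throughout,
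\[
\ell=\log^2n,\qquad R=e^{\ell}.
\]
We refer to the following \textit{density and filter conditions}, in which $q>2$, $s>0$ and $M\ge1$.
\begin{description}
\item[D.1] $\E\varepsilon_0^2<\infty$ and $S(f_\varepsilon)$ is finite.
\item[D.2] $f_\varepsilon$ is absolutely continuous, $I(f_\varepsilon)\le M$ and $\E|\varepsilon_0|^q\le M$.
\item[F.1] $\sum_i a_i^2<\infty$ and $\log|A|$ is integrable.
\item[F.2] $\av{|A|^{2+1/M}}\le M$ and $A(e^{i\omega})=e^{u(\omega)+v(\omega)}$, where the periodic functions $u,v$ satisfy $u(-\omega)=\overline{u(\omega)}$, $v(-\omega)=\overline{v(\omega)}$ and the following.

(a) $|u|\le M$, and the Fourier coefficients of $u$ obey $\sum_k|k|^{2s}|u_k|^2\le M$.

(b) $v$ is continuously differentiable off a nonempty symmetric set of at most $M$ points. If $d(\omega)$ is the distance to this set, then $|v|\le M\log(2\pi/d)$ and $|v'|\le M/d$.
\end{description}
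Condition D.2 implies D.1, and F.2 implies F.1. Every nonzero one-sided square summable filter satisfies F.1, since its transfer function is in the Hardy space $H^2$. In F.2, the part $v$ carries the poles, zeros and jumps of $A$, at unknown frequencies.

Section 2 defines the estimator and states the results, and Section 3 proves them. The appendix states the published results that we use.

\section{Main Results}

Let $\mathcal B_p$ be the set of ratios $B=\phi/\theta$ of real polynomials of degree at most $p$ with no zeros on the unit circle. Zeros inside the circle are allowed. Given data $x\in\R^n$, call $(p,B,y)$ \textit{admissible} if $1\le p<n$, $B=\phi/\theta\in\mathcal B_p$, $R^{-1}\le|B|\le R$ on the circle, $\max_t|y_t|\le R^3$, and
\begin{equation}\label{arma}
\sum_{j=0}^p\theta_jy_{t-j}=\sum_{j=0}^p\phi_jx_{t-j},\qquad p<t\le n.
\end{equation}
Thus $y$ is a sequence of ARMA residuals with free boundary values. Define
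\begin{equation}\label{est}
T(p,B,y)=S(f_y)-\av{\log|B|}+\frac{\log^3n}{n}\big(p+\nu(y)\big),\qquad
\wH_n(x)=\inf T(p,B,y).
\end{equation}
The infimum is over admissible triples, and $\wH_n(x)=0$ if there are none. The function $\wH_n$ is Borel, being the infimum of a continuous function over the sections of a $\sigma$-compact set. We write $\wH_n$ for $\wH_n(X_1,\dots,X_n)$. It uses no knowledge of $q$, $s$, $M$ or the memory of the process.

\begin{theorem}\label{thm1}
Under D.1 and F.1, the limit (\ref{rate}) equals $H$, and $\wH_n\to H$ almost surely.
\end{theorem}

A statistician who knew $A$ and $f_\varepsilon$ and saw the innovations could form
\[
H_n^*=-\frac1n\sum_{t=1}^n\log f_\varepsilon(\varepsilon_t)+\av{\log|A|}.
\]
The next theorem compares $\wH_n$ with this average of independent variables. We measure how well a filter $B$ inverts $A$ by
\[
D(B)=\Big\langle|BA-1|^2+\log^+\frac1{2|BA|}\Big\rangle .
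\]

\begin{theorem}\label{thm2}
Assume D.2 and F.1. There are $C$ and $n_0$, depending only on $q$ and $M$, such that
\[
\E|\wH_n-H_n^*|\le C\log^3n\,\Big(n^{-\frac{2q}{3q+2}}+\frac pn+D(B)\Big)
\]
for all $n\ge n_0$, $1\le p<n$ and $B\in\mathcal B_p$ with $R^{-1/2}\le|B|\le R^{1/2}$ and $D(B)\le1/4$.
\end{theorem}

\begin{corollary}\label{cor1}
Under D.2 and F.2, for $n\ge n_0(q,s,M)$,
\begin{equation}\label{expansion}
\E|\wH_n-H_n^*|\le C\log^6n\,\Big(n^{-\frac{2q}{3q+2}}+n^{-\frac{2s}{2s+1}}\Big).
\end{equation}
If $s>1/2$, then
\[
\sqrt n\,(\wH_n-H)\Rightarrow N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}\log f_\varepsilon(\varepsilon_0)\in(0,\infty).
\]
In that case, fix $b\ge2$ and compute the estimator on $b$ consecutive blocks of length $\lfloor n/b\rfloor$. The Student statistic of these $b$ estimates, centered at $H$, converges in law to $t_{b-1}$.
\end{corollary}

The threshold $s=1/2$ cannot be lowered by any estimator. Let $\mathcal P$ be the class of processes (\ref{lp}) that satisfy D.2 and F.2, and let
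\[
r_n=\inf_{\widetilde H}\ \sup_{\mathcal P}\ \E\big|\widetilde H(X_1,\dots,X_n)-H\big|.
\]

\begin{theorem}\label{thm3}
For every $s>0$, $q>2$ and $M\ge M_0(q)$, and all large $n$,
\[
r_n\ge c\,n^{-\frac{2s}{2s+1}}\log^{-3}n .
\]
This remains true if $\mathcal P$ is restricted to processes with $|A|\equiv1$.
\end{theorem}

\begin{corollary}\label{cor2}
Under the conditions of Theorem \ref{thm3},
\[
c\Big(n^{-\frac12}+n^{-\frac{2s}{2s+1}}\log^{-3}n\Big)\le r_n\le C\Big(n^{-\frac12}+n^{-\frac{2s}{2s+1}}\log^{6}n\Big),
\]
and $\wH_n$ attains the upper bound. In particular, $r_n\asymp n^{-1/2}$ for $s>1/2$, and $\sqrt n\,r_n\to\infty$ for $s<1/2$.
\end{corollary}

\begin{remark}
Let $A$ be a nonzero real rational function with no poles on the circle, multiplied by $(1-z)^{-d}$ and by finitely many Gegenbauer factors $(1-2z\cos\omega_j+z^2)^{-d_j}$. Here the $\omega_j\in(0,\pi)$ are distinct and $d,d_j<1/2$. Then F.2 holds with $u=0$, for every $s$ and some $M$. This covers stationary ARFIMA and seasonal long memory processes, invertible or not. One may further multiply $A$ by any real filter that has no zeros on the circle and satisfies $\sum_i|i|^{2s}a_i^2<\infty$ with $s>1/2$. So long memory changes neither the rate nor the limit law in Corollary \ref{cor1}, even as $d$ approaches $1/2$. The variance $\sigma^2$ is the efficient variance for estimating $S(f_\varepsilon)$ from the innovations themselves \cite{BSY}. The block statistic, a device taken from Ibragimov and M\"uller \cite{IM}, gives confidence intervals for $H$.
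\end{remark}

\begin{remark}
Smooth integral functionals of a density can be estimated at rate $\sqrt n$ down to smoothness $1/4$, by correcting a pilot estimate (Bickel and Ritov \cite{BR}; Birg\'e and Massart \cite{BM}). Theorem \ref{thm3} shows that no such correction exists here. The part of the phase that cannot be learned acts as noise on the innovations, and this noise hides fine oscillations of $f_\varepsilon$ that carry entropy.
\end{remark}

\begin{remark}
The criterion (\ref{est}) is a penalized form of minimum entropy deconvolution \cite{Donoho}, but we use its value and never need its minimizer to converge. We analyze it as a code length, following Barron and Cover \cite{BC} and Kontoyiannis \cite{Kon}. This is why no mixing condition is needed. We also borrow Scott's averaged shifted histogram \cite{Scott}, Newman's geometric placement of poles \cite{Newman}, and Maurey's sampling argument \cite{Pisier}. Lemma \ref{incr} is a nonasymptotic relative of the weak signal expansions in \cite{PM}. The minimization in (\ref{est}) is not convex, and we make no claim about computing it. The logarithmic factors are not optimized, so we do not decide whether $r_n\asymp n^{-1/2}$ at $s=1/2$.
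\end{remark}

\section{Proofs}

Throughout, $n$ is large enough, depending only on the parameters in the statement being proved. Since $f_y\le1$ and $\nu(y)\le2n$, we have $0\le S(f_y)\le\log 2n$. Hence $|T|$ and $|\wH_n|$ are at most $C\log^3n$. We use repeatedly that a Euclidean ball of radius $r$ in dimension $k$ has an $\eta$-net of at most $(3r/\eta)^k$ points, for $\eta\le r$.

\begin{lemma}\label{code}
Put $\Psi(y)=nS(f_y)+4\ell\,\nu(y)$, and $g(y)=e^{-\Psi(y)}1\{\max_t|y_t|\le R^3+1\}$. Then $\int_{\R^n}g\le1$. Moreover $|\Psi(y)-\Psi(y')|\le1$ whenever $|y-y'|\le1/R$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1)$, let $f_{y,\tau}$ be the histogram of $y$ with cells $[j+\tau,j+\tau+1)$, and let $k(y,\tau)$ be its number of occupied cells. Then $f_y=\int_0^1f_{y,\tau}\,d\tau$. Each occupied cell lies in $\{f_y>0\}$, so $k(y,\tau)\le\nu(y)$. Also $e^{-nS(f_{y,\tau})}=\prod_tf_{y,\tau}(y_t)$. Concavity of entropy and Jensen's inequality give
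\[
e^{-\Psi(y)}\le\int_0^1e^{-4\ell k(y,\tau)}\prod_{t=1}^nf_{y,\tau}(y_t)\,d\tau .
\]
Fix $\tau$. On the support of $g$, at most $(3nR^3)^k$ histograms have $k$ occupied cells. The integral of the product over the set of $y$ with a given histogram is at most $1$. Hence $\int g\le\sum_{k\ge1}(3n/R)^k\le1$.

If $|y-y'|\le1/R$, then $|\nu(y)-\nu(y')|\le2n/R$ and $|f_y-f_{y'}|\le1/R$. Thus $|f_y\log f_y-f_{y'}\log f_{y'}|\le\ell/R$, and this difference vanishes off a set of measure $4n$. So $|\Psi(y)-\Psi(y')|\le Cn^2\ell/R\le1$.
\end{proof}

Let $\Cm_\theta$ be the $n\times n$ circulant matrix obtained by evaluating $\theta$ at the cyclic shift, and put $\Cm_B=\Cm_\theta^{-1}\Cm_\phi$. Let $V_\theta$ be the kernel of the last $n-p$ rows of $\Cm_\theta$. It has dimension $p$.

\begin{lemma}\label{circ}
Let $B\in\mathcal B_p$ with $1\le p<n$ and $R^{-1}\le|B|\le R$. Then (\ref{arma}) holds if and only if $y-\Cm_Bx\in V_\theta$. Moreover $\|\Cm_B\|\le R$, $\|\Cm_B^{-1}\|\le R$, and
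\[
\Big|\log|\det\Cm_B|-n\av{\log|B|}\Big|\le8p\ell .
\]
\end{lemma}

\begin{proof}
Equation (\ref{arma}) says that the last $n-p$ entries of $\Cm_\theta y-\Cm_\phi x$ vanish. The matrix $\Cm_B$ is normal, with eigenvalues $B(e^{2\pi ij/n})$. The numerator of the derivative of $|\phi|^2/|\theta|^2$ is a trigonometric polynomial of degree at most $2p$, so $\log|B|$ has at most $4p$ monotone pieces. Its total variation, which bounds the error of the Riemann sum, is therefore at most $8p\ell$.
\end{proof}

\begin{lemma}\label{Q}
There is a function $Q\ge0$ on $\R^n$ with $\int Q\le1$ such that
\[
e^{-n\wH_n(x)}\le Q(x')\qquad\text{whenever }|x|\le R\text{ and }|x-x'|\le R^{-3}.
\]
\end{lemma}

\begin{proof}
Fix $p$, and let $\Pi_\theta$ be the orthogonal projection onto $V_\theta$. Each entry of $\Cm_B$ and of $\Pi_\theta$ lies in $[-R,R]$. By Cramer's rule it is a ratio $P_1/P_2$ of polynomials of degree at most $2n$ in the $2p+2$ coefficients of $\phi$ and $\theta$, with $P_2>0$. Classify the pairs $(\phi,\theta)$ with $R^{-1}\le|B|\le R$ by the signs of $P_1-jR^{-6}P_2$, for all entries and all integers $|j|\le R^7+1$. By Theorem \ref{warren} there are at most $e^{Cp\ell}$ classes.

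Choose one representative $B'=\phi'/\theta'$ of each class, and an $R^{-2}$-net of the ball of radius $R^4$ in $V_{\theta'}$. Let $\mathcal N_p$ be the set of pairs $(B',b')$ with $b'$ in this net. Then $\#\mathcal N_p\le e^{Cp\ell}$. Define
\[
Q(x')=\sum_{p=1}^{n-1}e^{-\frac p2\log^3n}\sum_{(B',b')\in\mathcal N_p}|\det\Cm_{B'}|\,g(\Cm_{B'}x'+b').
\]
By Lemma \ref{code}, $\int Q\le\sum_pe^{Cp\ell-\frac p2\log^3n}\le1$.

Let $|x|\le R$. Admissible triples exist, for instance $(1,1,x)$. Take any one, $(p,B,y)$. By Lemma \ref{circ}, $y=\Cm_Bx+b$ with $b\in V_\theta$ and $|b|\le R^4$. The representative of its class satisfies
\[
\|\Cm_B-\Cm_{B'}\|\le nR^{-6},\qquad\|\Pi_\theta-\Pi_{\theta'}\|\le nR^{-6}.
\]
So some net point has $|b-b'|\le(n+1)R^{-2}$, and $y'=\Cm_{B'}x'+b'$ satisfies $|y-y'|\le1/R$. The two circulants have the same eigenvectors, and their eigenvalues have modulus at least $1/R$. Hence $\log|\det\Cm_B|$ and $\log|\det\Cm_{B'}|$ differ by at most $1$. Lemmas \ref{code} and \ref{circ} now give
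\[
nT(p,B,y)\ge\Psi(y')-\log|\det\Cm_{B'}|+p\log^3n-8p\ell-2\ge-\log Q(x').
\]
Take the infimum over admissible triples.
\end{proof}

\begin{lemma}\label{incr}
Under D.2, if $W$ is independent of $\varepsilon_0$, then $S(\varepsilon_0+W)-S(\varepsilon_0)\le C\|W\|_q^2$.
\end{lemma}

\begin{proof}
Fix $r=(2+q)/2$ and $\beta=2-4/r\in(0,2)$. For a random variable $Z\ge0$ with $\mu=\|Z\|_2>0$, put $\operatorname{Ent}(Z^2)=\E Z^2\log(Z^2/\mu^2)$. For $x\ge0$ we have
\[
x^2\log x^2-x^2+1\le C(x-1)^2(1+|x-1|^\beta).
\]
H\"older's inequality gives $\E|Z-\mu|^{2+\beta}\le\|Z-\mu\|_r^2\|Z-\mu\|_2^\beta$, and $\|Z-\mu\|_2\le2\mu$. For any constant $z_0\ge0$ we have $|\mu-z_0|\le\|Z-z_0\|_2$. Therefore
\begin{equation}\label{ent}
\operatorname{Ent}(Z^2)\le C\|Z-\mu\|_r^2\le4C\|Z-z_0\|_r^2 .
\end{equation}

Let $\psi=\sqrt{f_\varepsilon}$, so that $\int\psi'^2=I(f_\varepsilon)/4$. We may assume $0<\eta=\|W\|_q<\infty$. Put $a=2q/r-1>1$ and
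\[
G(x)=\int\psi'(x-t)^2(1+|t|/\eta)^{-a}\,dt,\qquad\text{so that}\qquad\int G\le C\eta .
\]
By the Cauchy--Schwarz inequality,
\[
|\psi(x-W)-\psi(x)|^2\le G(x)\,\eta\,(1+|W|/\eta)^{a+1}.
\]
Since $(a+1)r/2=q$, this gives $\|\psi(x-W)-\psi(x)\|_r^2\le C\eta\,G(x)$. Finally,
\[
S(\varepsilon_0+W)-S(\varepsilon_0)=\int\operatorname{Ent}\big(\psi(x-W)^2\big)\,dx,
\]
and (\ref{ent}) with $z_0=\psi(x)$ bounds this by $C\eta^2$.
\end{proof}

\begin{lemma}\label{approx}
(i) Under F.1, the infimum of $D(B)$ over $\bigcup_p\mathcal B_p$ is zero.

(ii) Under F.2, there are $p$ and $B\in\mathcal B_p$ with $n^{-C}\le|B|\le n^C$ and
\[
\frac pn+D(B)\le C\log^3n\,\Big(n^{-\frac23}+n^{-\frac{2s}{2s+1}}\Big).
\]
\end{lemma}

\begin{proof}
(i) Write $A=|A|e^{i\alpha}$ with $\alpha$ odd and bounded. Let $u_N$ be $i\alpha$ plus $\log|A|$ truncated to $[-N,N]$. Then $D(e^{-u_N})\to0$ by dominated convergence. For fixed $N$, the Fej\'er means of $u_N$ converge boundedly almost everywhere. Their exponentials are uniform limits of Laurent polynomials with real coefficients. Dominated convergence applies to both approximations.

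(ii) Call a function symmetric if it is conjugated by $\omega\mapsto-\omega$. Averaging an approximant with its conjugate reflection makes it symmetric. This at most doubles its degree or its number of jumps, and does not increase its uniform distance to a symmetric target. So we may take all approximants below to be symmetric.

Let $v_0=v\,1\{d>n^{-c_1}\}$, with $c_1$ chosen below. Its supremum and total variation are at most $V=C\log n$. With $k=\lceil n^{1/3}\rceil$, there is a step function $v_1$ with $O(k)$ jumps and $|v_1-v_0|\le V/k$. Let $v_2$ be the Poisson mean of $v_1$ at radius $\rho=1-2^{-N}$, where $N=\lceil c_2\log n\rceil$. Then $|v_2|\le2V$. Also $|v_2-v_1|\le CV2^{-N/2}$ outside the set $E$ of points within $2^{-N/2}$ of a jump.

Summing the Fourier series shows that $v_2$ is a constant plus a linear combination of the $O(k)$ functions $\log(1-\rho z/\zeta)$ and $\log(1-\rho\zeta/z)$, where $\zeta$ runs over the jumps. The coefficients are $O(V)$. Now
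\[
\log(1-\rho z)=\sum_{j=0}^{N-1}\log\big(1-x_j(z)\big),\qquad x_j(z)=\frac{2^{-j-1}z}{1-(1-2^{-j})z},
\]
and $|x_j|\le1/2$ on the circle. Truncate each logarithmic series after $O(\log n)$ terms. This yields a rational function $v_3$ of degree $O(k\log^2n)$ with $|v_3-v_2|\le1/n$.

Let $\tilde u$ be the de la Vall\'ee Poussin mean of $u$ of order $m=\lceil n^{1/(2s+1)}\rceil$. Then $|\tilde u|\le3M$ and $\av{|u-\tilde u|^2}\le Cm^{-2s}$. Since $|\tilde u+v_3|\le C\log n$, a Taylor polynomial of degree $O(\log n)$ in $\tilde u+v_3$ gives a rational function $B$ with $|Be^{\tilde u+v_3}-1|\le1/n$. Thus $B\in\mathcal B_p$ with $p\le C(m\log n+k\log^3n)$. Also $n^{-c_3}\le|B|\le n^{c_3}$, where $c_3$ does not depend on $c_2$.

It remains to bound $D(B)$. By F.2 and H\"older's inequality, the integral of $1+|A|^2+\big|\log|A|\big|$ over a set of measure $\eta$ is at most $C\eta^c$. On $\{d\le n^{-c_1}\}\setminus E$, the modulus $|B|$ is bounded above and below in terms of $M$ alone. So this set contributes $O(1/n)$ if $c_1$ is large. The set $E$ then contributes $O(1/n)$ if $c_2$ is large in terms of $c_3$. Everywhere else $|v-v_3|\le CV/k$, and the integrand is at most $C(|u-\tilde u|^2+V^2/k^2)$. Hence $D(B)\le C(m^{-2s}+k^{-2}\log^2n)$.
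\end{proof}

The last two lemmas serve the lower bound. For a finitely supported sequence $k$, put $\hat k(\omega)=\sum_tk_te^{it\omega}$ and $\|k\|_*=\av{|\hat k|}$. If $k$ is a nonzero integer sequence, then $\|k\|_*\ge1$. Let $\mathcal W=\{1-n,\dots,2n\}$ and $e_r(\omega)=\sqrt2\sin r\omega$.

\begin{lemma}\label{count}
For $1\le a\le n$, at most $\exp(Ca^2\log^2n)$ vectors $k\in\{-1,0,1\}^{\mathcal W}$ satisfy $\|k\|_*\le a$.
\end{lemma}

\begin{proof}
Fourier inversion gives $k_t=\av{|\hat k|\cos(\arg\hat k-t\omega)}$. So there is a random pair of angles $(\alpha,\omega)$ with $k_t=a\,\E\cos(\alpha-t\omega)$ for all $t$; any unused mass is given a uniform $\alpha$. Draw $N=\lceil32a^2\log7n\rceil$ independent copies. By Hoeffding's inequality, some outcome satisfies
\[
\max_{t\in\mathcal W}\Big|k_t-\frac aN\sum_{j=1}^N\cos(\alpha_j-t\omega_j)\Big|<\frac14 .
\]
Rounding the $2N$ angles to multiples of $n^{-3}$ adds an error below $1/4$. The rounded angles therefore determine $k$, and they have at most $(7n^3)^{2N}$ possible values.
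\end{proof}

\begin{lemma}\label{gauss}
Let $\Lambda\ge16$, $J\ge1$ and $\Lambda J\le m$. Let $k$ be a nonzero integer sequence with $\sum k_t^2\le J$, and let $\xi$ be standard normal in $\R^m$. For every bounded real function $\vartheta$ on the circle,
\[
\E\exp\Big(-\frac{\Lambda}{2m}\Big\langle|\hat k|^2\Big(\sum_{r=1}^m\xi_re_r-\vartheta\Big)^2\Big\rangle\Big)\le\exp\big(-\Lambda\|k\|_*^2/64\big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix with entries $\av{|\hat k|^2e_re_{r'}}$. Completing the square bounds the expectation by $\det(I+\Lambda\Gamma/m)^{-1/2}$. The eigenvalues of $\Gamma$ are $\av{|\hat k|^2\tilde e_r^2}$, where the $\tilde e_r$ are orthonormal and $\sum\tilde e_r^2=\sum e_r^2$. Jensen's inequality gives
\[
\log\det(I+\Lambda\Gamma/m)\ge\Big\langle\log\big(1+\Lambda|\hat k|^2/m\big)\sum_{r=1}^me_r^2\Big\rangle .
\]
We have $\sum e_r^2\ge m-1/|\sin\omega|$, which is at least $m/2$ off a set of normalized measure $2/m$. Since $\Lambda J\le m$, the logarithm on the right is at least $\frac\Lambda{2m}\min(|\hat k|^2,J)$. With $\mu=\av{\min(|\hat k|^2,J)}$, it follows that
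\[
\log\det(I+\Lambda\Gamma/m)\ge\frac\Lambda4\Big(\mu-\frac{2J}m\Big)\ge\frac\Lambda4\Big(\mu-\frac18\Big).
\]
The set $\{|\hat k|^2>J\}$ has normalized measure at most $\mu/J$, and $\av{|\hat k|^2}\le J$. Applying the Cauchy--Schwarz inequality on this set and on its complement gives $\|k\|_*\le2\sqrt\mu$. Since $\|k\|_*\ge1$, we get $\mu-1/8\ge\|k\|_*^2/8$.
\end{proof}

The next two proofs share some notation. Given $B\in\mathcal B_p$, write $BA=1+\sum_iw_iz^i$ and
\[
Y_t=\varepsilon_t+\sum_iw_i\varepsilon_{t-i}.
\]
This is the stationary process obtained by passing $X$ through $B$. For $h>0$, the vector $y=(Y_1,\dots,Y_n)/h$ solves (\ref{arma}) for the filter $B/h$. For complex $\zeta$,
\[
\big|\log|\zeta|-\operatorname{Re}(\zeta-1)\big|\le C\Big(|\zeta-1|^2+\log^+\frac1{2|\zeta|}\Big).
\]
Together with Parseval's identity, this gives
\begin{equation}\label{w}
\sum_iw_i^2\le D(B),\qquad\Big|\av{\log|A|}+\av{\log|B|}-w_0\Big|\le CD(B).
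\end{equation}
Let $U$ have density $K$ and be independent of the innovations. Then $\E f_y$ is the density of $Y_0/h+U$, and
\begin{equation}\label{scale}
S(\E f_y)-\av{\log|B/h|}=S(Y_0+hU)-\av{\log|B|}.
\end{equation}

\paragraph{Proof of Theorem \ref{thm1}.}
Write $X=(X_1,\dots,X_n)$ and let $p_n$ be its density. Let $H'$ be the limit (\ref{rate}), which exists by subadditivity. By (\ref{ZF}) in the appendix, $H'\ge H$. Almost surely $|X|\le R$ for all large $n$. Markov's inequality gives $\P(Q(X)>n^2p_n(X))\le n^{-2}$. Lemma \ref{Q}, the Borel--Cantelli lemma and Theorem \ref{smb} therefore yield
\[
\liminf_n\wH_n\ge\lim_n-\frac1n\log p_n(X)=H'\ge H\qquad\text{almost surely.}
\]

For the other direction, fix $p$, $B\in\mathcal B_p$ and $h>0$. Finite variance implies $\max_{t\le n}|Y_t|=o(\sqrt n)$ almost surely. So $(p,B/h,y)$ is eventually admissible, and $\nu(y)=o(\sqrt n)$. The density $\bar f=\E f_y$ does not depend on $n$, is at most $1$, and has finite variance. By Gibbs' inequality and the ergodic theorem,
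\[
S(f_y)\le-\frac1n\sum_{t=1}^n\int K(x-y_t)\log\bar f(x)\,dx\longrightarrow S(\bar f)\qquad\text{almost surely.}
\]
By (\ref{scale}), $\limsup_n\wH_n\le S(Y_0+hU)-\av{\log|B|}$. Now let $h\to0$ and $D(B)\to0$ along a sequence, using Lemma \ref{approx}(i). By (\ref{w}), $Y_0+hU\to\varepsilon_0$ in mean square and $-\av{\log|B|}\to\av{\log|A|}$. Entropy is upper semicontinuous under mean square convergence, so $\limsup_n\wH_n\le H$. Hence $H'=H=\lim_n\wH_n$ almost surely. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm2}.}
Write $D=D(B)$ and $\Delta=\wH_n-H_n^*$. Since $\E|\Delta|=\E\Delta+2\E\Delta^-$, it suffices to bound these two terms from above.

\textit{The mean.} Take $h=n^{-q/(3q+2)}$. By (\ref{MZ}), $\|Y_0\|_q\le C$. So $(p,B/h,y)$ is admissible outside an event of probability at most $Cn/R^4$, and
\[
\E\wH_n\le\E T(p,B/h,y)+1/n .
\]
Concavity gives $\E S(f_y)\le S(\E f_y)$. Since $|w_0|\le1/2$, we may write $Y_0+hU=(1+w_0)(\varepsilon_0+W)$, where $W$ is independent of $\varepsilon_0$ and $\|W\|_q^2\le C(D+h^2)$ by (\ref{MZ}). Lemma \ref{incr} gives
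\[
S(Y_0+hU)\le S(f_\varepsilon)+w_0+C(D+h^2).
\]
By (\ref{w}) and (\ref{scale}), the term $w_0$ cancels, and
\[
\E S(f_y)-\av{\log|B/h|}\le H+C(D+h^2).
\]
For any $a>0$ we have $\nu(y)\le2a/h+2+2\,\#\{t\le n:|Y_t|>a\}$. The choice $a=(nh)^{1/(q+1)}$ gives $\E\nu(y)/n\le C(nh)^{-q/(q+1)}=Ch^2$. Since $\E H_n^*=H$, we conclude that
\begin{equation}\label{mean}
\E\Delta\le C\log^3n\,(h^2+p/n+D).
\end{equation}

\textit{The negative part.} Write $X$, $Y$ and $\varepsilon$ for the vectors indexed by $1,\dots,n$. Then $Y=(I+F)\varepsilon+y_0$, where $F=(w_{t-j})_{t,j\le n}$ and $y_0$ depends only on the other innovations. We have $\|F\|_F^2\le nD$ and $\operatorname{tr}F=nw_0$.

Split the singular value decomposition as $F=F_1+F_2$, where $F_2$ contains the singular values above $1/2$. Then $\|F_1\|\le1/2$, $\operatorname{rank}F_2\le4nD$ and $|\operatorname{tr}F_2|\le2nD$. The eigenvalues $\mu_j$ of $F_1$ satisfy $\log|1+\mu_j|\ge\operatorname{Re}\mu_j-|\mu_j|^2$ and $\sum|\mu_j|^2\le nD$. Hence $\log|\det(I+F_1)|\ge nw_0-3nD$. Put $L=\Cm_B^{-1}(I+F_1)$. Lemma \ref{circ} and (\ref{w}) give
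\begin{equation}\label{det}
\log|\det L|\ge n\av{\log|A|}-8p\ell-CnD .
\end{equation}
By Lemma \ref{circ} again, $Y-\Cm_BX\in V_\theta$. Therefore
\[
X=L\varepsilon+\Cm_B^{-1}y_0+b,
\]
where the random vector $b$ lies in the fixed subspace $\Cm_B^{-1}(V_\theta+\operatorname{range}F_2)$. This subspace has dimension at most $p+4nD$.

Let $\mathcal E$ be the event that $|X|$, $|\varepsilon|$ and $|y_0|$ are all at most $R$. Since $\av{|A|^2}\le R\av{|BA|^2}\le3R$, we have $\P(\mathcal E^c)\le Cn/R$. On $\mathcal E$ we have $|b|\le R^3$. Let $\mathcal N$ be an $R^{-3}$-net of the ball of radius $R^3$ in the subspace, with $\log\#\mathcal N\le7\ell(p+4nD)$. By Lemma \ref{Q},
\[
1_{\mathcal E}\,e^{-n\Delta}\le e^{n\langle\log|A|\rangle}\sum_{b'\in\mathcal N}\frac{Q(L\varepsilon+\Cm_B^{-1}y_0+b')}{\prod_{t=1}^nf_\varepsilon(\varepsilon_t)} .
\]
Condition on $y_0$ and integrate over $\varepsilon$. Each term of the sum has expectation at most $1/|\det L|$. With (\ref{det}), this gives $\E1_{\mathcal E}e^{-n\Delta}\le\exp\{C\ell(p+nD)\}$. By Jensen's inequality,
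\begin{equation}\label{neg}
\E1_{\mathcal E}\Delta^-\le\frac1n\log\big(1+\E1_{\mathcal E}e^{-n\Delta}\big)\le C\ell\,(p/n+D).
\end{equation}

Finally, $f_\varepsilon\le\int|f_\varepsilon'|\le\sqrt M$. Splitting at $|\varepsilon_0|=e^{t/3}$ shows that $\P(f_\varepsilon(\varepsilon_0)<e^{-t})\le Ce^{-2t/3}$. Thus
\begin{equation}\label{var}
\E\log^2f_\varepsilon(\varepsilon_0)\le C .
\end{equation}
Also $|\av{\log|A|}|\le C\ell$ by (\ref{w}). So $\|\Delta\|_2\le C\log^3n$, and $\E1_{\mathcal E^c}\Delta^-\le1/n$ by the Cauchy--Schwarz inequality. Together with (\ref{mean}) and (\ref{neg}), this proves the theorem. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor1}.}
Insert the filter of Lemma \ref{approx}(ii) into Theorem \ref{thm2}. Since $2q/(3q+2)<2/3$, this gives (\ref{expansion}). If $s>1/2$, both exponents in (\ref{expansion}) exceed $1/2$, because $q>2$. Hence $\sqrt n(\wH_n-H_n^*)\to0$ in mean, and the classical central limit theorem applies to $H_n^*$. The variance is finite by (\ref{var}). It is positive because a continuous density cannot be constant on the set where it is positive.

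By stationarity, the same expansion holds on each of the $b$ blocks. The leading terms use disjoint sets of innovations. The block estimates are therefore asymptotically independent and normal, with equal variances, which gives the Student limit. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm3}.}
Set
\[
m=\lceil n^{\frac1{2s+1}}\rceil,\qquad\delta=m^{-s},\qquad\Lambda=\log^3n,\qquad\lambda^2=\frac{\delta^2}{32\Lambda},\qquad J=\lceil20n\lambda^2\rceil .
\]
Then $J\to\infty$ and $\Lambda J\le n\delta^2\le m$.

\textit{The hypotheses.} Under the null hypothesis, $A=1$ and the innovations have the standard normal density $\gamma$. Let $P_0$ be the law of this process on $\R^\Z$. For the alternatives, put
\[
f_\lambda(x)=\gamma(x)\big(1+\lambda\sin(x/\lambda)\big).
\]
This density has mean $\mu=e^{-1/(2\lambda^2)}$, second moment $1$ and Fisher information at most $9$, and $f_\lambda\le2\gamma$. The innovations have the centered density $f_\lambda(\cdot+\mu)$, which satisfies D.2 if $M\ge M_0(q)$. Since the second moments agree, Pinsker's inequality gives
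\begin{equation}\label{gap}
S(\gamma)-S(f_\lambda)=\int f_\lambda\log(f_\lambda/\gamma)\ge c\lambda^2 .
\end{equation}
The filter is
\[
A_\xi=e^{i\alpha_\xi},\qquad\alpha_\xi=\frac{\delta}{\sqrt{2m}}\sum_{r=1}^m\xi_re_r ,
\]
where $\xi$ is standard normal in $\R^m$, conditioned on $\{|\xi|^2\le2m,\ \sup|\alpha_\xi|\le1/2\}$. Before conditioning, $\alpha_\xi$ is a Gaussian trigonometric polynomial of degree $m$ with pointwise variance at most $\delta^2$, so $\E\sup|\alpha_\xi|\le C\delta\sqrt{\log m}\to0$. The conditioning event thus has probability at least $1/2$. On it, F.2 holds with $u=i\alpha_\xi$ and $v=0$. Since $|A_\xi|=1$, every alternative has $H=S(f_\lambda)$.

By (\ref{gap}) and Le Cam's two-hypothesis bound, it suffices to show that the mixture over $\xi$ of the laws of $(X_1,\dots,X_n)$ is within $o(1)$ of $N(0,I_n)$ in total variation.

\textit{Reduction to finitely many innovations.} A shift by $b$ moves $f_\lambda$ by at most $2|b|$ in total variation. So giving $\varepsilon_t$ the density $f_\lambda$ for $t\in\mathcal W$ costs $O(n\mu)=o(1)$. Next, the terms of order at most $n/m$ in the exponential series of $A_\xi$ have degree at most $n$. Hence $\kappa:=\sum_{|i|>n}a_i^2\le4^{1-n/m}$, which is smaller than any power of $1/n$.

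Write $(X_1,\dots,X_n)=G\varepsilon_{\mathcal W}+\zeta$, where $\zeta$ collects the innovations outside $\mathcal W$. Then $\E|\zeta|^2\le n\kappa$. The full coefficient matrix has orthonormal rows, so $GG^{\mathsf T}\ge(1-n\kappa)I$. Thus $\zeta=Gb$ for a vector $b$ that is independent of $\varepsilon_{\mathcal W}$ and has $|b|\le2|\zeta|$. Deleting $\zeta$ therefore changes the law by at most $2\,\E\sum_t|b_t|\le Cn\sqrt\kappa$. The same bound holds if the innovations outside $\mathcal W$ are standard normal. So we may make them standard normal, at cost $o(1)$ uniformly in $\xi$.

The innovation sequence now has density
\[
L(\varepsilon)=\prod_{t\in\mathcal W}\big(1+\lambda\sin(\varepsilon_t/\lambda)\big)
\]
with respect to $P_0$. Convolution by $A_\xi$ is an orthogonal map of $\ell^2(\Z)$, so it preserves $P_0$. The whole observed sequence thus has density $L(A_\xi^{-1}X)$. We must show that $\E_\xi L(A_\xi^{-1}X)\to1$ in $L^1(P_0)$.

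\textit{The second moment.} Expand $L$ over subsets of $\mathcal W$. The terms are orthogonal under $P_0$. Those of order above $J$ have total squared norm at most $\sum_{j>J}(3n\lambda^2)^j/j!\le2^{-J}$, so they may be dropped. What remains of $L-1$ is
\[
L'(\varepsilon)=\sum_{k\in\mathcal K}\beta_ke^{ik\cdot\varepsilon/\lambda},\qquad|\beta_k|\le1,
\]
where $\mathcal K$ consists of the nonzero $k\in\{-1,0,1\}^{\mathcal W}$ with at most $J$ nonzero entries. Let $\xi'$ be an independent copy of $\xi$. The Gaussian characteristic function and Parseval's identity give
\begin{equation}\label{second}
\int\big|\E_\xi L'(A_\xi^{-1}X)\big|^2dP_0\le\sum_{k,k'\in\mathcal K}\E\exp\Big(-\frac1{2\lambda^2}\av{|A_\xi\hat k-A_{\xi'}\hat k'|^2}\Big).
\end{equation}

Consider one term. By symmetry we may assume $\|k\|_*\ge\|k'\|_*$. Fix $\xi'$, and let $\vartheta\in[-\pi,\pi]$ be the argument of $A_{\xi'}\hat k'/\hat k$. If $|\alpha|\le1/2$, the distance from $e^{i\alpha}$ to the ray of argument $\vartheta$ is at least $|\alpha-\vartheta|/4$. Hence
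\[
\frac1{2\lambda^2}|A_\xi\hat k-A_{\xi'}\hat k'|^2\ge\frac{|\hat k|^2(\alpha_\xi-\vartheta)^2}{32\lambda^2}
=\frac{\Lambda}{2m}|\hat k|^2\Big(\sum_{r=1}^m\xi_re_r-\frac{\sqrt{2m}}{\delta}\vartheta\Big)^2 .
\]
The law of $\xi$ is at most twice the standard normal law. By Lemma \ref{gauss}, the term is at most $2\exp(-\Lambda\|k\|_*^2/64)$.

Now group the pairs by the integer part $j$ of $\max(\|k\|_*^2,\|k'\|_*^2)$, which satisfies $1\le j\le J$. By Lemma \ref{count}, the right side of (\ref{second}) is at most
\[
2\sum_{j\ge1}\exp\Big(Cj\log^2n-\frac{j\log^3n}{64}\Big)\longrightarrow0 .
\]
This proves the total variation bound, and so $r_n\ge c\lambda^2$. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor2}.}
The upper bound follows from (\ref{expansion}) and (\ref{var}), since $\E|H_n^*-H|\le Cn^{-1/2}$. For the lower bound, take $A=1$ and normal innovations of variance $1$ or $1+n^{-1/2}$. The two sample laws have bounded Kullback--Leibler divergence, and their entropy rates differ by at least $cn^{-1/2}$. Le Cam's bound gives $r_n\ge cn^{-1/2}$. Theorem \ref{thm3} supplies the other term. \hfill$\square$

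\section{Appendix}

We collect here the published results used above. The first is Warren's bound \cite{Warren}, in the form that allows zero signs (Goldberg and Jerrum \cite{GJ}).

\begin{theorem}\label{warren}
Let $P_1,\dots,P_N$ be real polynomials of degree at most $d$ in $k\le N$ variables. Their vector of signs takes at most $(8edN/k)^k$ values in $\{-1,0,1\}^N$.
\end{theorem}

The second is the Shannon--McMillan--Breiman theorem for densities, due to Barron \cite{Barron}.

\begin{theorem}\label{smb}
Let $\{X_t\}$ be stationary and ergodic with finite variance, joint densities $p_n$ and a finite entropy rate $H'$. Then $-n^{-1}\log p_n(X_1,\dots,X_n)\to H'$ almost surely.
\end{theorem}

The process (\ref{lp}) is ergodic, being a function of an independent sequence. To see that its entropy rate is finite, we use the inequality of Zamir and Feder \cite{ZF}. It states that if $G$ is an $n\times N$ matrix of rank $n$, then
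\[
S\big(G(\varepsilon_1,\dots,\varepsilon_N)^{\mathsf T}\big)\ge nS(f_\varepsilon)+\tfrac12\log\det GG^{\mathsf T}.
\]
Apply this to truncations of (\ref{lp}). Adding an independent vector does not decrease entropy, and the matrices $GG^{\mathsf T}$ converge to the $n\times n$ Toeplitz matrix with symbol $|A|^2$. By Szeg\H{o}'s theorem \cite{GS}, its determinant is at least $\exp(n\av{\log|A|^2})$. Thus, under D.1 and F.1, the sample has a density and
\begin{equation}\label{ZF}
S(X_1,\dots,X_n)\ge nH .
\end{equation}

The upper semicontinuity of entropy under mean square convergence follows from the weak lower semicontinuity of relative entropy with respect to a normal law. Finally, the inequalities of Marcinkiewicz--Zygmund and Minkowski give, for $q\ge2$ and real $w_i$,
\begin{equation}\label{MZ}
\Big\|\sum_iw_i\varepsilon_i\Big\|_q^2\le C_q\|\varepsilon_0\|_q^2\sum_iw_i^2 .
\end{equation}

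\end{document}
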